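# On the root-n subspace and the local optimality of a maximum depth estimator

Claude

*Autonomous unpublished manuscript*

**Abstract** Zuo and Lai stated a $\sqrt n$ limit theorem for their maximum projection depth estimator, assuming that the directions of largest outlyingness surround the origin. We remove this assumption and show that it is sharp. The directions determine a subspace $L$, which is the whole space exactly when the assumption holds. Given only a functional central limit theorem for the univariate location and scale estimators, the component of the estimator in $L$ is $\sqrt n$-consistent, and it has a limit law whenever the limiting minimax problem has a unique solution. A smooth example in $\mathbb R^3$ shows that this proviso cannot be dropped, even under the original assumptions. Two further results hold at every positive $C^2$ density with finite Fisher information and integrable weighted derivatives. They need a condition on the influence function, which is automatic for the projection median and for Zuo and Lai's weights with cut-off at most $1/2$. First, a linear function of the deepest point can be estimated at the $\sqrt n$ rate, uniformly over local Hellinger balls, if and only if its coefficient vector lies in $L$. Second, in every direction the estimator attains the best rate possible over these balls, up to a factor $\log^2 n$ in the sample size.

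**Keywords:** data depth, maximum depth estimator, projection median, asymptotic distribution, Hellinger modulus, local minimax rate

**MSC(2020):** 62G20, 62H12, 62G35

## 1 Introduction

The univariate sample median converges at the rate $n^{-1/2}$ whenever the density is positive and continuous at the population median. Symmetry plays no part in this. Affine equivariant medians in $\mathbb R^d$ are less simple. Many of them solve a minimax problem over all directions, and the shape of the distribution decides which directions matter.

Maximum projection depth estimators are of this kind. They were suggested by Tyler [2], and Zuo [3] studied their limit behavior under a symmetry condition. For the half-space median, the symmetric case was treated by Nolan [4] and by Bai and He [5], and Massé [6] dropped symmetry. Meitz and Shapiro [7] discuss the asymptotics of general minimax problems.

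The closest work is that of Zuo and Lai [1]. They built the projection depth on a depth weighted mean, to combine a high breakdown point with high efficiency. Their Theorems 1 and 2 assert $\sqrt n$-consistency and a limit law without symmetry. In its place stands their Assumption A3: no closed hemisphere contains all the directions in which the deepest point is most outlying. We know of no limit theorem for this estimator that dispenses with A3.

Two questions arise. Is A3 needed for the $\sqrt n$ rate? And how good is the estimator when A3 fails?

This paper answers both. The set of most outlying directions may be finite or infinite, and no nondegeneracy is imposed on it. Let $L$ be the largest linear subspace of the convex cone that this set generates. Then A3 says that $L=\mathbb R^d$.

- Theorem 1 gives the $\sqrt n$ asymptotics of the component in $L$, assuming only a functional central limit theorem for the univariate estimators. The limit contains a scale term that is absent from [1].
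- Theorem 2 shows that no estimator is locally uniformly $\sqrt n$-consistent outside $L$. Thus A3 is necessary as well as sufficient for this property.
- Theorem 3 shows that, with high probability, the sample deepest point is arbitrarily close to the deepest point of a smooth density within Hellinger distance $C\log n/\sqrt n$ of the true one. The estimator is therefore locally rate optimal in every direction, up to logarithms in the sample size.
- Theorem 4 gives a smooth density in $\mathbb R^3$ that meets the assumptions of [1], but at which the normalized estimator has no limit law. So Theorem 2 of [1] needs an additional hypothesis.

Theorems 2 and 3 assume a smooth positive density and a jump in the influence function (Assumptions B2 and B3 below).

Section 2 introduces the estimator and the subspace $L$. Section 3 treats the limit behavior, and Section 4 the best possible rates. Examples follow in Section 5 and closing remarks in Section 6. Proofs are collected in the Appendix.

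## 2 The maximum depth estimator and its active directions

### 2.1 Outlyingness and deepest points

Let $d\ge2$, let $S$ be the unit sphere of $\mathbb R^d$, and let $X,X_1,X_2,\dots$ be independent with law $F$. For $u\neq0$ let $F_u$ be the law of $u'X$, with median $a(u)$ and median absolute deviation (MAD) $\sigma(u)$. Put

$$\mu(u)=a(u)+\sigma(u)\frac{EW_1(Y_u)}{EW_0(Y_u)},\qquad Y_u=\frac{u'X-a(u)}{\sigma(u)}. \tag{1}$$

We allow two choices. The first is $W_0=1$, $W_1=0$, which leads to the *projection median*. The second is the weighted mean of [1]:

$$W_0(z)=w\big(1/(1+|z|)\big),\qquad W_1(z)=zW_0(z).$$

Here $w$ is nondecreasing on $[0,1]$, has a Lipschitz derivative, and vanishes at $0$ only. The weights used in [1] are of this type:

$$w(r)=\frac{e^{-k(1-r^2/c_*^2)^2}-e^{-k}}{1-e^{-k}}\ \ (r<c_*),\qquad w(r)=1\ \ (r\ge c_*), \tag{2}$$

with $k>0$ and cut-off $0<c_*\le1$. Since $w(r)/r$ is Lipschitz, $W_0$ and $W_1$ are continuous and of bounded variation. Their derivatives are locally of bounded variation.

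The outlyingness of a point $x$ is

$$O(x,F)=\sup_{u\in S}J(u,x),\qquad J(u,x)=\frac{u'x-\mu(u)}{\sigma(u)}. \tag{3}$$

The function $J$ is odd in $u$ and unchanged when $u$ is multiplied by a positive number. A *deepest point* $T(F)$ minimizes $O(\cdot,F)$, that is, it maximizes the depth $1/(1+O)$.

A subscript $G$ refers to another law $G$, and a subscript $n$ to the empirical law $F_n$. The estimator $T_n$ is any measurable deepest point of $F_n$, for example the average of all of them. The sample MAD may be replaced by the modified MAD of [1], which shifts its rank by a fixed amount. The letters $c,C$ denote positive constants that may depend on $F$ and on the choice of estimator. A dot denotes a derivative.

### 2.2 Active directions and their primary properties

Suppose that $\mu$ and $\sigma$ are continuous on $S$ and that $\sigma>0$. Fix a deepest point $\theta$ and put

$$\rho=O(\theta,F),\qquad V=\{v\in S:J(v,\theta)=\rho\}.$$

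We call the elements of $V$ *active*. Let $\mathcal K$ be the set of finite nonnegative combinations of active directions; no closure is taken. Define

$$L=\mathcal K\cap(-\mathcal K),$$

and let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $L$ and $L^\perp$. Assumption A3 of [1] reads $\inf_{u\in S}\sup_{v\in V}u'v>0$.

**Lemma 1.**

(i) *A point $x$ is deepest if and only if the origin lies in the convex hull of the maximizers of $J(\cdot,x)$ on $S$.*

(ii) *$\max_{v\in V\cap L}v'y\ge c|\Pi y|$ for all $y$.*

(iii) *If $\rho=0$, then $V=S$. If $\rho>0$, then $V$ has no antipodal pair. In both cases $\dim L\ge2$.*

(iv) *A3 holds if and only if $L=\mathbb R^d$.*

In particular, A3 is automatic in the plane. Section 5 shows that every subspace of dimension at least two occurs as $L$.

## 3 Asymptotics without a condition on the active directions

### 3.1 Preliminary lemmas

The limit theorem needs only the following.

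**Assumption B1.** The functions $\mu,\sigma$ are continuous on $S$ and $\sigma>0$. The process $\sqrt n(\mu_n-\mu,\sigma_n-\sigma)$ converges weakly in $\ell^\infty(S)^2$ to a process $(Z_\mu,Z_\sigma)$ with continuous paths.

In [1], uniform expansions of this kind are derived from a differentiability and positivity condition on the $F_u$, called A2 there. We verify B1 for the class in which the optimality results will be proved.

**Assumption B2.** The law $F$ has a density $f$ in the class $\mathcal F$ of positive $C^2$ densities with

$$\|f\|_*=\sum_{j=0}^2\int(1+|x|)^j|D^jf(x)|\,dx<\infty,\qquad\int\frac{|Df|^2}{f}<\infty .$$

No moments are required. The class contains the nonsingular normal, $t$ and Cauchy densities and their finite mixtures. For $u\ne0$ and $b>0$ let

$$\chi(z)=\big(I(z\le0),\,I(-1<z\le1),\,W_0(z),\,W_1(z)\big),\qquad\Gamma(u,a,b)=E\chi\Big(\frac{u'X-a}{b}\Big).$$

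**Lemma 2.** *Under B2, the functions $\Gamma,a,\sigma,\mu$ are $C^2$ and $\theta$ is unique. For a law $G$ and $u\in S$ put $\delta_u=\sup_t|G_u(t)-F_u(t)|$. If $\delta_u\le c$, then*

$$|a_G(u)-a(u)|+|\sigma_G(u)-\sigma(u)|+|\mu_G(u)-\mu(u)|\le C\delta_u. \tag{4}$$

*If $\sup_u\delta_u\le c$, then every deepest point of $G$ satisfies*

$$|T(G)|\le C,\qquad|\Pi(T(G)-\theta)|\le C\sup_u\delta_u. \tag{5}$$

Let $\alpha(u)$ and $\beta(u)$ be the partial derivatives of $a+b\Gamma_4/\Gamma_3$ in $a$ and in $b$, evaluated at $(u,a(u),\sigma(u))$. For $j=-1,0,1$ put $t_j=a+j\sigma$ and $I_j=I(u'x\le t_j(u))$, and let $\pi_j$ be the density of $F_u$ at $t_j(u)$. With $z=(u'x-a)/\sigma$, the influence functions are, up to additive constants,

$$\psi^a_u=-\frac{I_0}{\pi_0},\qquad\psi_u^\sigma=-\frac{I_1-I_{-1}+(\pi_1-\pi_{-1})\psi_u^a}{\pi_1+\pi_{-1}},$$

$$\psi_u^\mu=\alpha\psi_u^a+\beta\psi_u^\sigma+\frac{\sigma W_1(z)-(\mu-a)W_0(z)}{\Gamma_3}.$$

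Define $\Delta(G,F)=\sup_A|G(A)^{1/2}-F(A)^{1/2}|$, where $A$ runs over the intersections of two open or closed half-spaces. The next lemma is a quantitative form of the representations in [1].

**Lemma 3.** *Assume B2. Suppose that no hyperplane contains more than $d$ sample points and that $\Delta(F_n,F)\le\varepsilon$, where $n^{-1/2}\le\varepsilon\le c$. Then for $u,\tilde u\in S$,*

$$\Big|\mu_n(u)-\mu(u)-\int\psi_u^\mu\,d(F_n-F)\Big|\le C\varepsilon^{3/2}, \tag{6}$$

$$|(\mu_n-\mu)(u)-(\mu_n-\mu)(\tilde u)|\le C\varepsilon(|u-\tilde u|+\varepsilon)^{1/2}. \tag{7}$$

*The same bounds hold for $\sigma$. Moreover B1 holds, and $(Z_\mu,Z_\sigma)$ is centered Gaussian with the covariance of $(\psi^\mu_u(X),\psi^\sigma_u(X))_{u\in S}$.*

The relevant combination is $\psi_u=\psi_u^\mu+\rho\psi_u^\sigma$. It equals $\sum_j\nu_j(u)I_j$ plus a continuous function, where $\nu_{\pm1}=\mp(\beta+\rho)/(\pi_1+\pi_{-1})$. When these two coefficients vanish, $\nu_0=-\alpha/\pi_0$. So the following assumption says that $\psi_v$ has a jump.

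**Assumption B3.** $(\alpha(v),\beta(v)+\rho)\ne(0,0)$ for every $v\in V$.

**Lemma 4.** *For the projection median, and for the weights (2) with $c_*\le1/2$, B3 holds at every $f\in\mathcal F$. For any admissible weight and $f\in\mathcal F$, we have $\alpha(u)>0$ whenever $F_u$ is symmetric.*

### 3.2 $\sqrt n$-consistency and limit behavior

Put $Z=Z_\mu+\rho Z_\sigma$. For $t\in L$ and $\kappa\ge0$ define

$$M(t)=\max_{v\in V\cap L}\frac{v't-Z(v)}{\sigma(v)},\qquad A(\kappa)=\{t\in L:M(t)\le\min\nolimits_LM+\kappa\},$$

$$D_n(\kappa)=\{x:O(x,F_n)\le O(T_n,F_n)+\kappa/\sqrt n\}.$$

By Lemma 1(ii), $A(\kappa)$ is nonempty, compact and convex.

**Theorem 1.** *Assume B1.*

(i) *For each $\kappa>0$, $\sqrt n\,\Pi(D_n(\kappa)-\theta)\xrightarrow{d}A(\kappa)$ in the Hausdorff metric.*

(ii) *The sequence $\sqrt n\,\Pi(T_n-\theta)$ is tight, and for every closed $B\subset L$,*

$$\limsup_nP\big(\sqrt n\,\Pi(T_n-\theta)\in B\big)\le P\big(A(0)\cap B\ne\emptyset\big). \tag{8}$$

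(iii) *If $A(0)$ is almost surely a single point, then*

$$\sqrt n\,\Pi(T_n-\theta)\xrightarrow{d}\mathop{\arg\min}_{t\in L}\ \max_{v\in V\cap L}\frac{v't-Z_\mu(v)-\rho Z_\sigma(v)}{\sigma(v)}. \tag{9}$$

*This is so if $\dim L=2$. It is also so if every subset of $V$ with the origin in its convex hull spans $L$.*

The proof rests on a duality identity: minimizing over the component in $L^\perp$ removes exactly the active directions outside $L$.

**Remark 1.** (i) Theorem 2 of [1] concerns the case $L=\mathbb R^d$. Its formula lacks the term $\rho Z_\sigma$, which vanishes under symmetry but is in general of the same order as $Z_\mu$.

(ii) The proof in [1] also asserts that the minimizer is unique. The linear system used there determines only its component in the span of the maximizing directions. Theorem 4 shows that the gap cannot be filled in general.

(iii) Part (i) needs no uniqueness. Under B1 and A3 it shows that the centroid of $D_n(\kappa)$, for fixed $\kappa>0$, always has a $\sqrt n$ limit law, namely that of the centroid of $A(\kappa)$.

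(iv) If $V\cap L$ has exactly $\dim L+1$ points, the minimizer in (9) is linear in $Z$. Under B2 the limit is then normal.

## 4 Local optimality of the maximum depth estimator

### 4.1 Deepest points of nearby distributions

Let $H(f,g)=\|\sqrt f-\sqrt g\|_2$, and define

$$\mathcal N(\varepsilon)=\{g\in\mathcal F:H(f,g)\le\varepsilon\},\qquad\Theta(\varepsilon)=\text{closure of }\{T(g):g\in\mathcal N(\varepsilon)\},$$

$$\Omega_e(\varepsilon)=\sup_{x\in\Theta(\varepsilon)}|e'(x-\theta)|,\qquad e\in\mathbb R^d.$$

Thus $\Omega_e$ is a local version of the Hellinger modulus of Donoho and Liu [8]. Using such a modulus as a benchmark at each single distribution follows Cai and Low [9] and Zhu et al. [10]. Every member of $\mathcal N(\varepsilon)$ is smooth, but no common bound is placed on the derivatives.

Write $\mathcal N_n=\mathcal N(1/(2\sqrt n))$. For $g\in\mathcal N_n$, the laws of the sample under $f$ and $g$ are within total variation distance $1/2$. Le Cam's two-point argument therefore gives, for large $n$ and every estimator $\hat\tau_n$,

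$$\sup_{g\in\mathcal N_n}P_g\Big(|\hat\tau_n-e'T(g)|\ge\tfrac13\,\Omega_e\big(1/(2\sqrt n)\big)\Big)\ge\tfrac14. \tag{10}$$

To use this bound we must know which points belong to $\Theta(\varepsilon)$. Call $\omega:[0,\infty)\to[0,\infty)$ a *modulus* if it is concave and nondecreasing, with $\omega(0)=0$ and $0<\dot\omega(0)<\infty$. Its *energy* is

$$\mathcal E(\omega)=\int_0^2\dot\omega(r)^2\,dr.$$

Call $x$ *$\omega$-deepest* if there are $u_1,\dots,u_m\in S$, with the origin in their convex hull, such that

$$J(u,x)\le J(u_i,x)+\omega(|u-u_i|)\qquad\text{for all }u\in S\text{ and all }i. \tag{11}$$

This relaxes Lemma 1(i) by using approximate maximizers in the manner of Ekeland [11]. The following lemma is our main tool.

**Lemma 5.** *Assume B2, B3 and $\rho>0$. There are $c,C>0$ such that, for every modulus with $\dot\omega(0)\le c$, every $\omega$-deepest point lies in $\Theta(C\mathcal E(\omega)^{1/2})$.*

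The proof moves a little mass across the hyperplanes on which the $\psi_{u_i}$ jump, until all the $u_i$ are exact maximizers. The cost stays under control however closely the $u_i$ cluster.

### 4.2 Best possible rates

An estimator $\hat\tau_n$ is *locally uniformly $\sqrt n$-consistent* for $e'T$ at $f$ if

$$\lim_{R\to\infty}\limsup_{n\to\infty}\sup_{g\in\mathcal N_n}P_g\big(\sqrt n\,|\hat\tau_n-e'T(g)|>R\big)=0.$$

Some uniformity is needed in any lower bound, since the constant $e'\theta$ makes no error at $f$ itself.

**Theorem 2.** *Assume B2 and B3. For $e\in\mathbb R^d$ the following are equivalent:*

(a) *$e\in L$;*

(b) *$e'T_n$ is locally uniformly $\sqrt n$-consistent for $e'T$ at $f$;*

(c) *some estimator is locally uniformly $\sqrt n$-consistent for $e'T$ at $f$.*

*As $\varepsilon\to0$, the ratio $\Omega_e(\varepsilon)/\varepsilon$ stays bounded if $e\in L$ and tends to infinity otherwise. In particular, the whole vector $T$ has a locally uniformly $\sqrt n$-consistent estimator at $f$ if and only if A3 holds.*

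Outside $L$ the best rate depends on the fine structure of $f$. The estimator adapts to it without tuning.

**Theorem 3.** *Assume B2 and B3. There is $C$ such that, for all large $n$ and all $g\in\mathcal N_n$,*

$$P_g\big(T_n\in\Theta(C\log n/\sqrt n)\big)\ge1-1/n.$$

*On this event, simultaneously for all $e\in\mathbb R^d$,*

$$|e'(T_n-T(g))|\le2\,\Omega_e(C\log n/\sqrt n). \tag{12}$$

**Remark 2.** The bound (12) at sample size $n$ is at most six times the lower bound in (10) at sample size $\lfloor n/(2C\log n)^2\rfloor$. In this sense, a slow rate of $T_n$ reflects the difficulty of estimating $T$, and no other estimator can avoid it on these neighborhoods.

## 5 Examples

### 5.1 Prescribed active directions

The next lemma realizes an odd function on the sphere as a perturbation of a spherical law. Jiao and Zhu [12] use a similar idea for the half-space depth of convex bodies.

**Lemma 6.** *Let $f_0$ be a standard $d$-variate $t$ density. There is a continuous linear map $\phi\mapsto\eta_\phi$, from the odd $C^\infty$ functions on $S$ to the Schwartz functions on $\mathbb R^d$, with the following properties for all $\phi$ near zero.*

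(i) *$f_\phi=f_0+\eta_\phi$ satisfies B2 and B3.*

(ii) *If the origin lies in the convex hull of $\arg\min\phi$, then $\theta=0$ and $V=\arg\min\phi$. In this case $\sigma$ is constant on $V$, and $\rho$ depends only on $\min\phi$.*

Hence every compact set $V\subset S$ with no antipodal pair, and with the origin in its convex hull, is an active set. Indeed, take a smooth $\varphi:S\to[0,1]$ that equals $1$ exactly on $V$ and vanishes on $-V$. Let $\phi(u)$ be a small positive multiple of $\varphi(-u)-\varphi(u)$.

In particular, let $V$ be the vertex set of a regular simplex centered in a subspace of dimension at least two. Then $L$ is that subspace. If it is proper, the $\sqrt n$ rate can be missed by a power of $n$. To see this, choose $\phi$ with nondegenerate minima and a unit vector $e\perp L$. With $r=\operatorname{dist}(u,V)$ and $t>0$,

$$J(u,te)-\rho\le Ctr-cr^2\le C't\min(r,t).$$

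So $te$ is $\omega$-deepest for a modulus with energy of order $t^3$. Lemma 5 gives $\Omega_e(\varepsilon)\ge c\varepsilon^{2/3}$ for small $\varepsilon$.

### 5.2 A smooth density without a limit law

**Theorem 4.** *Let $d=3$, and let $T_n$ be any of the estimators of Subsection 2.1. There is a $C^\infty$ density in $\mathcal F$, satisfying Assumptions A2 and A3 of [1], for which $\sqrt n(T_n-\theta)$ does not converge in distribution.*

In this example $A(0)$ is a nondegenerate segment with positive probability. The estimator selects one endpoint along one sequence of sample sizes, and the other endpoint along another.

## 6 Concluding remarks

Under B2 and B3, the subspace $L$ marks exactly how far a locally uniform $\sqrt n$ theory can reach. On $L$ the estimator is described by Theorem 1. Off $L$ no estimator has that rate, and $T_n$ remains optimal in the sense of Theorem 3.

Three questions are not settled here. We give no limit law for the component in $L^\perp$. We do not decide whether $A(0)$ is a single point at every symmetric law when $d\ge3$. Finally, we do not know whether the logarithm in Theorem 3 can be removed.

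## Appendix

We use two standard facts. For a sample from any law $G$ on $\mathbb R^d$ and $n\ge2$,

$$E\sup_{u,t}|F_{nu}(t)-G_u(t)|\le\frac{C_d}{\sqrt n},\qquad P\Big(\Delta(F_n,G)>C_d\sqrt{\frac{\log n}{n}}\Big)\le\frac1n. \tag{13}$$

The first is the maximal inequality for VC classes [14, Theorem 2.14.1]. The second follows from the relative deviation inequalities of Vapnik and Chervonenkis [13, Theorem 5.1]. Note also that $\Delta\le H$.

**Proof of Lemma 1.** (i) If the origin is in the convex hull, then every displacement $y$ has $u'y\ge0$ for some maximizer $u$. So $x$ is deepest. Otherwise some $y$ has $u'y<0$ on the compact set of maximizers, and a small step along $y$ lowers the maximum. The same argument applies to any compact set of directions, and we shall also use it for $M$.

(ii) Let $y\in L$. Write $y$ and $-y$ as positive combinations of active directions and add the two. Every direction $v$ that occurs has $-v\in\mathcal K$, so it lies in $L$. Thus $V\cap L$ generates $L$ as a cone. Each unit $y\in L$ therefore has $v'y>0$ for some $v\in V\cap L$, and compactness gives the bound.

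(iii) The first two claims hold because $J$ is odd in $u$. By (i), $L\ne\{0\}$. If $L$ were a line, $V\cap L$ would be an antipodal pair. Then $\rho=0$ and $L=\mathbb R^d$, a contradiction.

(iv) A convex cone is the whole space exactly when it lies in no closed half-space through the origin. ∎

**Proof of Lemma 2.** Write $\gamma=(u,a,b)$ and $\ell_\gamma(x)=(u'x-a)/b$. Locally there are invertible affine maps $B_\gamma$, smooth in $\gamma$, with $\ell_\gamma(B_\gamma y)=y_1$. Then

$$\Gamma(\gamma)=\int\chi(y_1)f(B_\gamma y)\,|\det B_\gamma|\,dy.$$

For a compactly supported $C^2$ function in place of $f$, we may differentiate twice under the integral sign. The derivatives are locally bounded by $C\|f\|_*$. Smooth truncations of $f$ converge to $f$ in this norm, so $\Gamma$ is $C^2$.

In particular $F_u(t)$ is $C^2$ in $(u,t)$, and its $t$-derivative is positive because $f$ is positive and continuous. The equations $\Gamma_1=\Gamma_2=1/2$ have a triangular Jacobian in $(a,b)$, with diagonal entries $\pi_0$ and $\pi_1+\pi_{-1}$. By the implicit function theorem, $a$, $\sigma$ and $\mu$ are $C^2$.

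Take a relation $\sum\lambda_iv_i=0$ with $\lambda_i>0$ and $v_i\in V$. If $\theta_1$ is also deepest, then $v_i'(\theta_1-\theta)\le0$ for all $i$, so all these numbers vanish. The nonnegative functions $\mu(u)+\rho\sigma(u)-u'\theta$ and $\mu(u)+\rho\sigma(u)-u'\theta_1$ on $\mathbb R^d\setminus\{0\}$ then both vanish at $v_1$. Their gradients vanish there too, so $\theta_1=\theta$.

Each coordinate of $\chi$ is a constant plus an integral of the indicators $I(z\le t)$ against a finite signed measure. Hence $|\Gamma_G-\Gamma|\le C\delta_u$ in the direction $u$. The definitions of the median and the MAD show that $\Gamma_1$ and $\Gamma_2$ are within $C\delta_u$ of $1/2$ at $(u,a_G,\sigma_G)$. A fixed rank shift is absorbed here, since $\delta_u\ge1/(2n)$ for an empirical law. The projected densities are bounded below on compact sets, and (4) follows.

Put $\delta=\sup_u\delta_u$. By (4), $|O(x,G)-O(x,F)|\le C\delta(1+|x|)$. Since $O(x,F)\ge c|x|-C$, the point $T(G)$ is bounded, and $O(T(G),F)\le\rho+C\delta$. Lemma 1(ii) gives $O(x,F)\ge\rho+c|\Pi(x-\theta)|$. This proves (5). The last step is the argument for Theorem 1 of [1], applied to $V\cap L$. ∎

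**Proof of Lemma 3.** We first show that, for all $u\in S$, $t\in\mathbb R$ and $r>0$,

$$P\big(|u'X-t|\le r(1+|X|)\big)\le Cr\|f\|_*. \tag{14}$$

Consider the part of a hyperplane on which $1+|x|\ge2^i$. Integrate along the normal rays on which $|x|$ increases. This bounds the surface integral of $f$ over that part by $\int_{1+|x|\ge2^i}|Df|$. On the shell $2^i\le1+|x|<2^{i+1}$, the event in (14) lies in a slab of width $2^{i+2}r$. Summing over $i\ge0$ gives (14).

For $\gamma,\tilde\gamma$ in a compact set, $|\ell_\gamma(x)-\ell_{\tilde\gamma}(x)|\le C|\gamma-\tilde\gamma|(1+|x|)$. By (14), the sets $\{\ell_\gamma\le t<\ell_{\tilde\gamma}\}$ have probability at most $C|\gamma-\tilde\gamma|$, uniformly in $t$. On these sets, $|F_n(A)-F(A)|\le2\varepsilon F(A)^{1/2}+\varepsilon^2$. The integral representation of $\chi$ now yields

$$|(\Gamma_n-\Gamma)(\gamma)-(\Gamma_n-\Gamma)(\tilde\gamma)|\le C\big(\varepsilon|\gamma-\tilde\gamma|^{1/2}+\varepsilon^2\big). \tag{15}$$

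Let $\gamma_n=(u,a_n,\sigma_n)$ and $\gamma=(u,a,\sigma)$. By (4), $|\gamma_n-\gamma|\le C\varepsilon$. By (15) and Taylor's formula,

$$\big|\Gamma_n(\gamma_n)-\Gamma_n(\gamma)-D\Gamma(\gamma)(\gamma_n-\gamma)\big|\le C\varepsilon^{3/2}.$$

The first two coordinates of $\Gamma_n(\gamma_n)$ are within $C/n\le C\varepsilon^2$ of $1/2$. Solving these two equations gives the expansions of $a_n$ and $\sigma_n$. Inserting the other two coordinates in (1) gives (6).

Each influence function is a linear combination of the coordinates of $\chi(\ell_\gamma)$, with coefficients that are $C^1$ in $u$. So (7) follows from (6) and (15). For the same reason, (14) gives

$$E|\psi^\mu_u-\psi^\mu_{\tilde u}|^j+E|\psi^\sigma_u-\psi^\sigma_{\tilde u}|^j\le C|u-\tilde u|,\qquad j=1,2. \tag{16}$$

The coordinates of $\chi$ are differences of bounded monotone functions. Composing such a function with all affine functions gives a bounded VC-subgraph class. Hence the influence functions form a Donsker class, and by (16) the limit has continuous paths. Taking $\varepsilon=C\sqrt{\log n/n}$ in (6) and using (13) proves B1. ∎

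**Proof of Lemma 4.** For the projection median $\alpha=1$. For the weighted mean put $Y=Y_u$ and $m=(\mu-a)/\sigma$. Differentiation gives

$$\alpha\,EW_0(Y)=-E[(Y-m)\dot W_0(Y)].$$

The function $-\dot W_0(z)$ has the sign of $z$ wherever it is nonzero, and it is nonzero on a set of positive measure. If $F_u$ is symmetric, then $m=0$, so $\alpha>0$.

For the weights (2), $\dot W_0$ vanishes on $[-z_0,z_0]$, where $z_0=1/c_*-1\ge1$. It suffices to show $|m|\le z_0$. For $z>z_0$ put $x=1/(c_*(1+z))$. Convexity of the exponential gives $W_0(z)\le1-(1-x^2)^2\le2x^2$. Thus

$$(z-z_0)W_0(z)\le\frac{2x(1-x)}{c_*}\le\frac1{2c_*}\le z_0.$$

The definitions of the median and the MAD give $P(Y>1)=P(-1\le Y\le0)$. Therefore

$$(m-z_0)EW_0(Y)=E[(Y-z_0)W_0(Y)]\le z_0P(Y>1)-z_0P(-1\le Y\le0)=0.$$

The bound $m\ge-z_0$ follows by reflection. ∎

**Proof of Theorem 1.** Put $Z_n=\sqrt n\{\mu_n-\mu+\rho(\sigma_n-\sigma)\}$ and $q(u)=\sigma(u)\{\rho-J(u,\theta)\}$. Then $q\ge0$, and $V$ is its zero set in $S$. Direct calculation gives

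$$M_n(t):=\sqrt n\{O(\theta+t/\sqrt n,F_n)-\rho\}=\sup_{u\in S}\frac{u't-\sqrt n\,q(u)-Z_n(u)}{\sigma_n(u)}.$$

By the almost sure representation theorem [14, Theorem 1.10.4], we may argue along a sequence with $Z_n\to Z$ and $\sigma_n\to\sigma$ uniformly. The function $q$ is bounded away from zero outside each neighborhood of $V$. So for every $t\in\mathbb R^d$,

$$M_n(t)\to\bar M(t):=\max_{v\in V}\frac{v't-Z(v)}{\sigma(v)}. \tag{17}$$

Restricting the supremum to $V\cap L$ gives, uniformly in $t$,

$$M_n(t)\ge M(\Pi t)-o(1)(1+|\Pi t|),\qquad M(\Pi t)\ge c|\Pi t|-C(Z). \tag{18}$$

We claim that

$$\inf_{y\in L^\perp}\bar M(t+y)=M(t)\qquad\text{for }t\in L. \tag{19}$$

The convex hull of the vectors $(v,Z(v))/\sigma(v)$, $v\in V$, is compact. By the minimax theorem, the left side of (19) is therefore the maximum of

$$\sum_i\lambda_i\frac{v_i't-Z(v_i)}{\sigma(v_i)}$$

over finite convex combinations with $v_i\in V$ and $\sum_i\lambda_iv_i/\sigma(v_i)\in L$. Since $L\subset\mathcal K$, this constraint forces $-v_i\in\mathcal K$ whenever $\lambda_i>0$. So it holds exactly when all the directions used lie in $V\cap L$. This proves (19).

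By (17)–(19), $\min M_n\to\min_LM$. Let $\kappa\ge0$. By (18), the sets $\sqrt n\,\Pi(D_n(\kappa)-\theta)$ are eventually uniformly bounded, and all their limit points lie in $A(\kappa)$. The case $\kappa=0$ gives (8), and (8) implies tightness.

Conversely, let $t\in L$ satisfy $M(t)<\min_LM+\kappa$. By (17) and (19), $t$ eventually belongs to $\sqrt n\,\Pi(D_n(\kappa)-\theta)$. For $\kappa>0$ such points are dense in $A(\kappa)$, by convexity. This proves (i).

When $A(0)$ is a single point, (9) follows from (8) and the portmanteau theorem. For the uniqueness criteria, take a minimizer of $M$ and a positive relation $\sum\lambda_iv_i=0$ among its maximizing directions. As in Lemma 2, each $v_i't$ has the same value at all minimizers. If the $v_i$ span $L$, the minimizer is unique.

If $\dim L=2$, the only other possibility is an antipodal pair. Then $V=S$, and $\min M=0$ because $Z$ is odd. Every minimizer therefore satisfies $u't=Z(u)$ for all $u$, which determines it. ∎

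**Proof of Lemma 5.** If the lemma fails, there is a sequence of pairs $(\omega,x)$ with $\dot\omega(0)\to0$ that violate it with constants $C\to\infty$. It is enough to prove the conclusion with a fixed constant along a subsequence. We suppress the index, and $o(1)$ refers to this sequence. We write $J(u)$ for $J(u,x)$.

*Step 1: reductions.* By Carathéodory's theorem we may assume that $m\le d+1$ and that the $u_i$ satisfy a relation with positive coefficients. Add $d$ directions very close to $u_1$ whose cone has $u_1$ in its interior. The origin is then an interior point of the convex hull of all the directions.

The added directions satisfy (11) with $2\omega$. Indeed, (11) gives $|\nabla J(u_1)|\le\dot\omega(0)$. On a small cap about $u_1$, $J$ is therefore Lipschitz with constant $\frac32\dot\omega(0)$, while $2\omega(r)\ge\frac32\dot\omega(0)r$ for small $r$. Outside this cap the inequality follows by continuity. We rename $2\omega$ as $\omega$, and now $m\le2d+1$.

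Some $u_i$ has $u_i'(x-\theta)\le0$, and hence $J(u_i)\le\rho$. So (11) gives

$$O(x,F)\le\rho+\omega(2),\qquad J(u_j)\ge O(x,F)-\omega(2)\quad\text{for all }j. \tag{20}$$

Thus $x\to\theta$. Along a subsequence, $m$ is constant and each $u_i$ tends to a point of $V$. Call the distinct limits *centers*. Since $\rho>0$, no two centers are parallel.

Below we choose a large $K$, then a small $r_0$, and then go far out in the sequence. Constants $C$ do not depend on $K$ or $r_0$. Replace $\omega(r)$ by $\omega(2\min(r/r_0,1))$. This preserves (11), the value $\bar\omega=\omega(2)$ and the property $\dot\omega(0)\to0$. It multiplies the energy by $2/r_0$. Now $\omega=\bar\omega$ on $[r_0,\infty)$. Put $h=K\bar\omega/2$, so that $h\to0$. By concavity,

$$hr\le K\sqrt{r_0}\,\omega(r)\qquad\text{for }0\le r\le2\sqrt{r_0}. \tag{21}$$

*Step 2: the effect of moving mass across a hyperplane.* For each center $v$, use B3 to choose $l=l(v)$ with $\nu_l(v)\ne0$, and put $\lambda_v=-\sigma(v)/\nu_l(v)$. The hyperplanes $\{y:\tilde v'y=t_j(\tilde v)\}$, where $\tilde v$ is a center and $j=-1,0,1$, are distinct. Fix a closed ball $D_v$ of $v^\perp$ such that $t_l(v)v+D_v$ meets none of them except its own.

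We use densities $g=f+\eta$, where $\eta=\sum_v\eta_v$ and

$$\eta_v(yv+z)=\lambda_v\frac{I(z\in E_v)}{|E_v|}\,\dot\Lambda_{v,z}(y),\qquad y\in\mathbb R,\ z\perp v. \tag{22}$$

Here $E_v\subset D_v$ has at least half the measure of $D_v$. The function $\Lambda_{v,z}$ takes values in $[0,2h]$, vanishes for $|y-t_l(v)|\ge2r_0$, and has Lipschitz constant $o(1)$. So $\eta_v$ integrates to zero along every line parallel to $v$. Eventually $g\ge f/2$. The law $G$ of $g$ satisfies $\delta_u\le Ch$ for all $u$.

Fix a center $v$, and let $u=v+s$ with $s\perp v$ and $|s|\le\sqrt{r_0}$. We call this set of directions the *cap* of $v$. For small $r_0$ and $t$ near $t_j(u)$, we have $G_u(t)=F_u(t)$ if $j\ne l$. For $j=l$,

$$G_u(t)=F_u(t)+\lambda_v\mathop{\rm ave}_{z\in E_v}\Lambda_{v,z}(t-s'z).$$

Add $\lambda_vp$ to the term $F_u(t_l)$ in the equations for the median and the MAD. By the implicit function theorem, the modified equations have a locally unique solution $(a(u,p),\sigma(u,p))$, which is $C^2$. Put $t(u,p)=a(u,p)+l\sigma(u,p)$. By (4), $(a_G(u),\sigma_G(u))$ is this solution at a value $p=p(u)\in[0,2h]$ satisfying

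$$p=\mathop{\rm ave}_{z\in E_v}\Lambda_{v,z}\big(t(u,p)-s'z\big). \tag{23}$$

The right side has Lipschitz constant $o(1)$ in $(u,p)$. So (23) determines $p(u)$, and $p(\cdot)$ has Lipschitz constant $o(1)$.

Let $\xi(u)=\int(W_0,W_1)(\ell_\gamma)\,\eta$, with $\gamma=(u,a_G(u),\sigma_G(u))$. Integrate by parts along the lines in (22). Since $\dot W_0$ and $\dot W_1$ are locally of bounded variation,

$$|\xi(u)|\le Cr_0h,\qquad|\xi(u)-\xi(\tilde u)|\le Ch|u-\tilde u|.$$

By (1) and (3), $J_G(u)=J(u)+R(u,p(u),\xi(u))$. The function $R$ is $C^2$, depends affinely on $x$, and satisfies $R(u,0,0)=0$. At $u=v$, $x=\theta$, $p=0$, $\xi=0$ we have $\partial_pR=-\nu_l(v)\lambda_v/\sigma(v)=1$. Also $|\partial_uR|\le C(|p|+|\xi|)\le Ch$.

The mean value theorem and (21) now give the following, once $r_0$ is small in terms of $K$. For $u,\tilde u$ in the same cap,

$$|J_G(u)-J(u)-p(u)|\le h/2, \tag{24}$$

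$$\big|J_G(u)-J_G(\tilde u)-J(u)+J(\tilde u)-\tau\{p(u)-p(\tilde u)\}\big|\le\omega(|u-\tilde u|), \tag{25}$$

for some $\tau=\tau(u,\tilde u)\in[3/4,5/4]$.

*Step 3: choice of the perturbation.* Rescale the directions that tend to $v$ so that $u_i=v+s_i$ with $s_i\perp v$. Radial projection from $v+v^\perp$ to $S$ does not increase distances, so (11) remains true in these coordinates.

Fix $c_0\in(0,1)$ such that any $m^2$ strips of width $4c_0$ cover at most a quarter of each $D_v$. Let $E_v$ consist of the $z\in D_v$ with

$$|(s_i-s_j)'(z-\nabla t_l(v))|\ge2c_0|s_i-s_j|$$

for all $i,j$ belonging to $v$. Then $|E_v|\ge\frac34|D_v|$.

Let $\mathcal P$ be the set of vectors $(p_1,\dots,p_m)$ such that $h/2\le p_i\le2h$ for all $i$, and

$$|p_i-p_j|\le4\omega(|s_i-s_j|)\quad\text{whenever }i,j\text{ have the same center}.$$

This set is nonempty, compact and convex. For a vector in $\mathcal P$ put $y_i(z)=t(u_i,p_i)-s_i'z$ and

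$$\Lambda_{v,z}(y)=\max_i\big[p_i-K\omega(|y-y_i(z)|)\big]_+, \tag{26}$$

where $i$ runs over the indices belonging to $v$. Since $p_i\le K\bar\omega$ and $y_i(z)\to t_l(v)$ uniformly, these functions meet the requirements of Step 2.

We have $s_i\to0$, $p_i\to0$ and $|p_i-p_j|=o(|s_i-s_j|)$. Hence $|y_i(z)-y_j(z)|\ge c_0|s_i-s_j|$ on $E_v$ eventually. By concavity,

$$|p_i-p_j|\le C_1\omega(|y_i(z)-y_j(z)|),\qquad C_1=4/c_0. \tag{27}$$

For $K\ge C_1$ this gives $\Lambda_{v,z}(y_i(z))=p_i$. By uniqueness in (23), $p(u_i)=p_i$.

Put $\rho^*=O(x,F)+h$, and define a map on $\mathcal P$ by

$$\Phi_i=p_i+\rho^*-J_G(u_i).$$

It is continuous, as the integrated form of $\xi$ shows. By (20), $\rho^*-J(u_i)\in[h,3h/2]$ when $K\ge4$. So (24) gives $h/2\le\Phi_i\le2h$. For indices with the same center, (11) and (25) give

$$|\Phi_i-\Phi_j|\le2\omega(|s_i-s_j|)+\tfrac14|p_i-p_j|\le3\omega(|s_i-s_j|).$$

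Thus $\Phi$ maps $\mathcal P$ into itself. By Brouwer's theorem it has a fixed point, which we now use. For it, $J_G(u_i)=\rho^*$ for all $i$.

*Step 4: no direction exceeds $\rho^*$.* Let $u=v+s$ lie in the cap of $v$. Let $s_i$ be the nearest to $s$ of the points belonging to $v$, and put $r=|s-s_i|$ and $y(z)=t(u,p(u))-s'z$. Then $|y(z)-y_i(z)|\le Cr$. By (27) and the subadditivity of $\omega$, every $j$ belonging to $v$ satisfies

$$p_j-K\omega(|y-y_j|)\le p_i+C\omega(r)-(K-C_1)\omega(|y-y_j|).$$

So $\Lambda_{v,z}(y(z))\le p_i+C\omega(r)$ throughout $E_v$.

The function $y(z)-y_j(z)$ is affine in $z$, with a gradient of length $|s-s_j|\ge r$. By the choice of $c_0$, on at least half of $E_v$ we have $|y-y_j|\ge c_0r$ for all $j$. Also $p_i\ge h/2\ge K\omega(r)/4$. Averaging in (23) therefore gives

$$p(u)\le p_i+C\omega(r)-\tfrac12\min\{(K-C_1)c_0,\,K/4\}\,\omega(r)\le p_i-4\omega(r),$$

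provided $K$ is large. This fixes $K$. By (11) and (25),

$$J_G(u)-\rho^*\le\omega(r)-3\omega(r)+\omega(r)\le0.$$

On the negatives of the caps, $J_G$ is close to $-\rho<0$.

Every remaining unit vector $u$ has a component of length at least $\sqrt{r_0}/2$ orthogonal to each center. A hyperplane with normal $u$ then meets the segment $\{yv+z:|y-t_l(v)|\le2r_0\}$ only for $z$ in a strip of width $C\sqrt{r_0}$. Segments that it misses contribute no mass. Hence $\delta_u\le C\sqrt{r_0}\,h$. For small $r_0$, (4) gives $J_G(u)\le J(u)+h\le\rho^*$.

*Step 5: conclusion.* All the $u_i$ maximize $J_G$, and the origin is interior to their convex hull. So $x$ is the unique deepest point of $G$. By (22) and (26),

$$H(f,g)^2\le\int\frac{\eta^2}{f}\le C\int\eta^2\le CK^2\mathcal E(\omega).$$

Finally, convolve $\eta$ with smooth probability kernels of shrinking support. The resulting densities lie in $\mathcal F$, obey the same bound, and converge to $g$ in $L^1$. Since $g\ge f/2$, their functions $a,\sigma,\mu$ converge uniformly on $S$ to those of $G$. By uniqueness, their deepest points converge to $x$. As $K$ and $r_0$ are fixed, the lemma follows. ∎

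**Proof of Theorem 2.** Let $e\in L$. Total variation distance is at most $H$, so (5) gives $\Omega_e(\varepsilon)\le C|e|\varepsilon$ for small $\varepsilon$. Applying (5) to both $F_n$ and $G$, and using the first bound in (13), proves (b). Clearly (b) implies (c). By (10), it remains to show that $\Omega_e(\varepsilon)/\varepsilon\to\infty$ when $e\notin L$.

In that case $\rho>0$. Changing the sign of $e$ if necessary, assume $e\notin\mathcal K$. Since $\mathcal K+L=\mathcal K$, we have $\Pi^\perp e\notin\Pi^\perp\mathcal K$. Fix a positive relation among $v_1,\dots,v_m\in V$. These vectors lie in $L$. Put $r(u)=\min_i|u-v_i|$, so that $|\Pi^\perp u|\le r(u)$. The set

$$Q=\{0\}\cup\{\Pi^\perp v/r(v)^{2/3}:v\in V,\ r(v)>0\}$$

is therefore compact, and its convex hull lies in $\Pi^\perp\mathcal K$.

Let $N>0$. The point $\Pi^\perp e/N$ is outside this convex hull. By strict separation there is $y\in L^\perp$ with $e'y>N$ and $y'z<1$ for all $z\in Q$. It follows that $u'y\le r(u)^{2/3}$ on a neighborhood of $V$. Indeed, the inequality is strict at the points of $V$ other than the $v_i$, and near the $v_i$ it follows from $|u'y|\le|y|r(u)$.

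For $x=\theta+ty$ we have

$$J(u,x)-\rho=\frac{t\,u'y-q(u)}{\sigma(u)},$$

with $q$ as in the proof of Theorem 1. This vanishes at each $v_i$. For small $t>0$ it is negative outside the neighborhood just found. So $x$ is $\omega$-deepest with

$$\omega(r)=\frac{t}{\min_S\sigma}\min(|y|r,\ r^{2/3}).$$

Here $\dot\omega(0)\to0$ as $t\to0$. Since $\dot\omega(r)\le\omega(r)/r$, we have $\mathcal E(\omega)\le Ct^2$ with $C$ independent of $y$. Lemma 5 gives $\Omega_e(Ct)\ge Nt$ for all small $t$, with $C$ independent of $N$. As $N$ is arbitrary, the claim follows. ∎

**Proof of Theorem 3.** Put $\varepsilon=(C_d+1)\sqrt{\log n/n}$. By (13) and $\Delta\le H$, the hypotheses of Lemma 3 hold with $P_g$-probability at least $1-1/n$, for all large $n$ and all $g\in\mathcal N_n$. We work on this event and write $x=T_n$. By (5), $x$ is bounded.

If $\rho=0$, then $L=\mathbb R^d$, and (5) gives $|x-\theta|\le C\varepsilon$. Translate $f$ by $x-\theta$. The translate lies in $\mathcal F$ and has deepest point $x$. Its Hellinger distance from $f$ is at most $C\varepsilon$, because the Fisher information is finite.

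Now let $\rho>0$. The functions $\mu_n$ and $\sigma_n$ are continuous, so Lemma 1(i) applies to $F_n$. It gives maximizers $u_1,\dots,u_m$ of $J_n(\cdot,x)$ with the origin in their convex hull. We have

$$J_n-J=-\frac{\mu_n-\mu+J\,(\sigma_n-\sigma)}{\sigma_n}.$$

With $r=|u-u_i|$, the bounds (4) and (7) therefore yield

$$J(u,x)-J(u_i,x)\le C\varepsilon(r+\varepsilon)^{1/2}. \tag{28}$$

The second derivatives of $J(\cdot,x)$ are bounded. Apply (28) at distance $r=\varepsilon$ from $u_i$ in the direction of the gradient. This gives $|\nabla_uJ(u_i,x)|\le C\sqrt\varepsilon$. For $r\le\varepsilon$, the left side of (28) is thus at most $C\sqrt\varepsilon\,r$. So $x$ is $\omega$-deepest with

$$\omega(r)=C\min(\sqrt\varepsilon\,r,\ \varepsilon\sqrt r).$$

Here $\dot\omega(0)\to0$ and $\mathcal E(\omega)\le C\varepsilon^2\log(1/\varepsilon)\le C\log^2n/n$. Lemma 5 proves the first assertion. Since $T(g)$ lies in the same set $\Theta(C\log n/\sqrt n)$, (12) follows. ∎

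**Proof of Lemma 6.** At $f_0$, symmetry gives $\beta=0$. So $\psi_u^\mu$ is, up to a constant, a bounded odd function of $u'x$, and this function does not depend on $u\in S$. By Lemma 4 it has a jump. It is therefore not a polynomial, and its Fourier transform is not supported at the origin. Hence there is a real odd Schwartz function $\zeta$ on $\mathbb R$ with $\int\psi^\mu\zeta>0$, whose Fourier transform has compact support away from zero.

Define

$$\hat\eta_\phi(\tau u)=\phi(u)\hat\zeta(\tau),\qquad u\in S,\ \tau\in\mathbb R.$$

This is consistent because both factors are odd. It defines a real Schwartz function with integral zero, depending linearly and continuously on $\phi$. Since $f_0$ has polynomial tails, $f_\phi\in\mathcal F$ for $\phi$ near zero.

By the Fourier slice identity, the density of $u'X$ under $f_\phi$ is the marginal of $f_0$ plus $\phi(u)\zeta$. Thus $\mu(u)$, $\sigma(u)$ and $\alpha(u)$ are fixed $C^1$ functions of the number $\phi(u)$. At zero, the first vanishes and has derivative $\int\psi^\mu\zeta>0$, while the other two are positive. So B3 holds, and $J(u,0)=-\mu(u)/\sigma(u)$ is a strictly decreasing function of $\phi(u)$. Lemma 1(i) completes the proof. ∎

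**Proof of Theorem 4.** Let $e$ be a unit vector, and let $v_1,v_2,v_3$ be unit vectors orthogonal to $e$ with sum zero. Put

$$v(s)=v_1\cos s+e\sin s,\qquad v_4=v(1),\qquad v_5=v(-1).$$

For a closed interval $I$ with $0\in I\subset[-1/2,1/2]$, let $V_I=v(I)\cup\{v_2,v_3,v_4,v_5\}$. This set has no antipodal pair and generates $\mathbb R^3$ as a cone.

We use densities $f_\phi$ from Lemma 6 with active sets $V_I$ and a common value of $\min\phi$. As $\sigma$ is constant on $V_I$, the set $A(0)$ is

$$A_I(Z)=\mathop{\arg\min}_t\ \max_{v\in V_I}\{v't-Z(v)\}.$$

It is upper semicontinuous in $(I,Z)$. The law of $Z$ in $C(S)$ depends continuously on $\phi$. Indeed, the covariances do, and (16) holds locally uniformly, which gives tightness.

*Step 1: the set $A_{\{0\}}$.* Every positive relation among $v_1,\dots,v_5$ involves $v_2$ and $v_3$. So $A_{\{0\}}(Z)$ is a segment parallel to $e$, possibly a point. Let $\ell^-(Z)\le\ell^+(Z)$ be the extreme values of $e't$ on it.

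If the segment is nondegenerate, neither $v_4$ nor $v_5$ is maximizing at its midpoint. Then $v_1,v_2,v_3$ determine its line and the minimum value, and $v_4,v_5$ determine its endpoints. The resulting linear formulas persist for nearby $Z$. Together with upper semicontinuity, this shows that $\ell^\pm$ are continuous.

The segment is nondegenerate when $Z(v_4)$ and $Z(v_5)$ are large compared with the other three values. The vector $(Z(v_i))_{i\le5}$ is a nonsingular Gaussian vector, because the $\psi_{v_i}$ jump across pairwise nonparallel hyperplanes. Hence

$$P(\ell^-<\ell^+)>0. \tag{29}$$

*Step 2: a one-sided arc selects an endpoint.* Consider $(\psi_{v(s)}-\psi_{v_1})/\sqrt s$ as $s\downarrow0$. By (16), these functions are bounded in $L^2(F)$ and tend to zero in $L^1(F)$. Their $L^2$ norms stay away from zero, because the two positions of a jump hyperplane enclose probability at least $cs$ within a fixed ball.

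So $(Z(v(s))-Z(v_1))/\sqrt s$ has variance bounded below and is asymptotically independent of any finitely many values of $Z$. Given $N$, we can therefore choose $s_1>s_2>\cdots$ in $(0,1/N)$ such that, for all $j$,

$$P\big(Z(v(s_i))-Z(v_1)\ge-Ns_i\text{ for }i\le j\big)\le(2/3)^j.$$

Consequently

$$\liminf_{s\downarrow0}\frac{Z(v(s))-Z(v_1)}{s}=-\infty\quad\text{almost surely}. \tag{30}$$

Suppose that points $t_\delta\in A_{[0,\delta]}(Z)$ converge along a sequence $\delta\downarrow0$ to a point $t$ with $e't>\ell^-$. Then $t\in A_{\{0\}}(Z)$, and a small step from $t$ along $-e$ stays in this set. So $v_5$ is not maximizing at $t$, nor at $t_\delta$ for small $\delta$.

All other directions have $v'e\ge0$. By Lemma 1(i), $v_1,v_2,v_3$ must then all be maximizing at $t_\delta$. For $v_1$ this contradicts (30). Thus $e'A_{[0,\delta]}(Z)$ shrinks to $\ell^-$ almost surely. In the same way $e'A_{[-\delta,0]}(Z)$ shrinks to $\ell^+$.

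Now extend the interval very slightly on the other side and use upper semicontinuity. For either sign and every $m$, we obtain arbitrarily short intervals $I$, with $0$ in their interior, such that

$$P\big(|e't-\ell^\pm(Z)|\ge1/m\text{ for some }t\in A_I(Z)\big)<1/m. \tag{31}$$

The event in (31) is closed in $C(S)$. So (31) persists under small changes of $\phi$.

*Step 3: alternating the endpoints.* Start with $I_0=[-1/2,1/2]$ and a small odd $\phi_0$ whose minimum is attained exactly on $V_{I_0}$. Let $U$ be a neighborhood of $V_{I_0}$ whose closure has no antipodal pair. Use the sign $+$ for odd $m$ and $-$ for even $m$.

Given $\phi_{m-1}$, choose $I_m\subset I_{m-1}$ of length at most $1/m$ that satisfies (31). Take a smooth odd $\tilde\phi_m$ that is nonnegative on $U$ and vanishes there exactly on $V_{I_m}$. Put $\phi_m=\phi_{m-1}+\varepsilon_m\tilde\phi_m$. For small $\varepsilon_m>0$, the active set is $V_{I_m}$ and (31) still holds.

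By Theorem 1(ii) and (31), there is $n_m>n_{m-1}$ such that, under $f_{\phi_m}$, the laws of $\sqrt{n_m}\,e'T_{n_m}$ and $\ell^\pm(Z)$ are within Prokhorov distance $3/m$.

Choose the successive $\varepsilon_m$ so small that three further properties hold. The functions $\phi_m$ converge in $C^\infty$ to a function $\phi$ covered by Lemma 6. The minimum of $\phi$ is attained exactly on $V_{\{0\}}$. And $\|f_\phi-f_{\phi_m}\|_1\le1/(mn_m)$ for every $m\ge1$.

The density $f_\phi$ is $C^\infty$ and has $\theta=0$. It satisfies A2 by the proof of Lemma 2, and A3 by Lemma 1(iv). Samples of size $n_m$ from $f_\phi$ and from $f_{\phi_m}$ differ by at most $1/m$ in total variation. So under $f_\phi$, the variables $\sqrt{n_m}\,e'T_{n_m}$ converge in law to $\ell^+(Z)$ along odd $m$, and to $\ell^-(Z)$ along even $m$. Since $\ell^-\le\ell^+$, these two laws differ by (29). ∎
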